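# Stability Implies Fast Convergence for Nonsmooth Convex Optimization via Swept Smoothing and Momentum

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of $f(Ax)+h(x)$, where both terms are convex, nonsmooth and prox-friendly. Let $S$ be the rate at which near-optimal solutions must move when the data are shifted. We run Nesterov's method on a Moreau envelope whose parameter is swept down and up in a fixed geometric pattern. On every such problem, this method reaches duality gap $\varepsilon$ in $\mathcal O(S\log(2S)\log^2(1/\varepsilon))$ iterations. It needs no growth condition, no error bound and no knowledge of $S$.

Conversely, primal–dual splitting with any prescribed nonincreasing stepsizes, averaging and restarts needs $S$ iterations on some small perturbation of the problem, however it is tuned. We also prove that the factor $\log^2(1/\varepsilon)$ is unavoidable for span methods. The same algorithm has rate $\tilde{\mathcal O}(1/k)$ on every problem, $\tilde{\mathcal O}(1/k^2)$ for almost every linear cost, and $e^{-c\sqrt k}$ for almost every linear cost when $f$ and $h$ are semialgebraic.

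## 1. Introduction

Regression, low-rank estimation, semidefinite relaxations and predictive control all lead to problems of the form
$$F^\star=\min_{x\in\mathbb R^n}F(x),\qquad F(x)=f(Ax)+h(x),\tag{1}$$
where $f$ and $h$ have simple proximal maps but $F$ does not. Nesterov's smoothing technique [1] solves (1) in $\mathcal O(1/\varepsilon)$ iterations. Observed convergence is often much faster, and one would like to know which property of a problem permits this.

**Motivating example.** In a semidefinite relaxation the constraints are structured and often degenerate, and only the cost comes from data. A generic cost does not restore the usual hypotheses for linear convergence. For instance, take $c\in(-1,1)^2$ and
$$F(x)=|x_1|+\big(\tfrac23|x_1|^{3/2}+x_2^2-\langle c,x\rangle\big),\qquad x\in[-1,1]^2 ,$$
with $f(Ax)=|x_1|$. The minimum is not sharp. The primal–dual error bound also fails: for small $t>0$, the point $(t,c_2/2)$ with multiplier $c_1-\sqrt t$ has residual $t$, but distance at least $\sqrt t$ from the solution. The problem is nevertheless stable, since replacing $|x_1|$ by $|x_1+v|$ moves the minimizer by at most $|v|$. We show that this kind of stability suffices for fast convergence, even when it holds only for approximate minimizers.

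Our starting point is the work of Rahimi Baghbadorani, Grammatico and Mohajerin Esfahani [2]. Building on adaptive smoothing [3], they tie the smoothing parameter to the momentum and let it decay geometrically. They observe an $\mathcal O(1/k^2)$ phase and state a local linear rate under superquadratic growth. They also note that the method can stall, and ask how to avoid both a switching rule and a carefully chosen initial parameter.

The strongest general guarantees we know of rest on growth or error bounds. Homotopy and restart methods exploit growth of $F$ [4–7], and can now do so without knowing the growth parameters [8, 9]. Linear rates for splitting methods are derived from metric subregularity and related conditions [10, 11]. For semialgebraic problems, such regularity is generic when the cost and the constraints are both perturbed [12]. With only a generic cost, Davis and Jiang [13] obtain an asymptotic $\mathcal O(\log^3(1/\varepsilon))$ bound for finite-valued objectives, using the weaker subgradient oracle. Table 1 summarizes the comparison.

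| Assumption | Earlier guarantee | Algorithm 1 |
|---|---|---|
| none | $\mathcal O(1/\varepsilon)$ [1] | $\tilde{\mathcal O}(1/\varepsilon)$ |
| growth of order $p$ at a unique minimizer | $\tilde{\mathcal O}(\varepsilon^{1/p-1})$ [5–7] | $\tilde{\mathcal O}(\varepsilon^{1/p-1})$ |
| semialgebraic, generic cost | $\mathcal O(\log^3(1/\varepsilon))$ [13] | $\mathcal O(\log^2(1/\varepsilon))$ |
| stability constant $S$, no growth | none known to us | $\mathcal O(S\log(2S)\log^2(1/\varepsilon))$ |

*Table 1. Iterations needed for accuracy $\varepsilon$. The last column refers to the duality gap.*

**Contributions.**

(i) **Stability implies fast convergence.** The stability constant of a problem bounds its iteration complexity up to logarithms (Theorem 3.3). The stable solutions need only exist; the algorithm has no access to them.

(ii) **Two converses.** The same constant is a lower bound, problem by problem, for a broad class of tuned splitting schemes (Theorem 3.4). For bounded $S$, the rate $e^{-c\sqrt k}$ is optimal among span methods (Theorem 3.5).

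(iii) **Generic problems.** Every semialgebraic problem has bounded $S$ for almost every linear cost (Proposition 5.2). This covers penalized semidefinite programs with arbitrary fixed constraints, without strict complementarity.

**A counterintuitive feature.** Our smoothing parameter repeatedly returns to very large values. Large values remove primal error and small values remove dual error. Stability ensures that removing one error creates little of the other.

**Roadmap.** Section 2 recalls the tools. Section 3 gives the algorithm and the main theorems, and Section 4 contains the remaining proofs. Section 5 estimates $S$ for several problem classes.

**Notation.** Norms are Euclidean, $f^*$ is the conjugate of $f$, and $\operatorname{prox}_{h}(z)=\arg\min_x h(x)+\frac12\|x-z\|^2$. The symbol $\tilde{\mathcal O}$ hides logarithms.

As in [1], $f:\mathbb R^m\to\mathbb R$ is convex and $L$-Lipschitz, and $h$ is proper, closed and convex with a domain of diameter at most $D$. After translation and scaling we assume
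$$\|A\|=1,\qquad L\le1,\qquad D\le 1,\qquad 0\in\operatorname{dom}h .$$
Crude upper bounds on $L$ and $D$ suffice for this scaling. They only change the unit of $\varepsilon$, so they enter our bounds through logarithms. The dual function is $H(y)=-f^*(y)-h^*(-A^\top y)\le F^\star$. For a *tilt* $u$ and a *shift* $v$, put
$$F_{u,v}(x)=f(Ax+v)+h(x)-\langle u,x\rangle,\qquad V(u,v)=\min_xF_{u,v}(x).$$
A $\delta$-minimizer is a point whose value is within $\delta$ of the minimum.

## 2. State of the Art on Smoothing and Acceleration

### 2.1. Smoothing and momentum

The Moreau envelope $f_\mu(w)=\min_z f(z)+\|z-w\|^2/(2\mu)$ is convex. Its gradient $y=(w-\operatorname{prox}_{\mu f}(w))/\mu$ is $1/\mu$-Lipschitz in $w$, and
$$y\in\partial f(w-\mu y),\qquad \|y\|\le L.\tag{2}$$

**Lemma 2.1 (Proximal gradient steps; [14, Theorems 10.16 and 10.42]).** *Let $\varphi$ be $\omega$-strongly convex with a $\beta$-Lipschitz gradient. Let $\hat x$ minimize $\Psi=\varphi+h$, and put $\Pi(q)=\operatorname{prox}_{h/\beta}(q-\nabla\varphi(q)/\beta)$.*

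*(i) For all $q$, $\ \Psi(\Pi(q))-\Psi(\hat x)+\frac\beta2\|\Pi(q)-\hat x\|^2\le\frac\beta2\|q-\hat x\|^2$.*

*(ii) Let $q_0=p_0$, $p_{t+1}=\Pi(q_t)$ and $q_{t+1}=p_{t+1}+\frac{\sqrt\beta-\sqrt\omega}{\sqrt\beta+\sqrt\omega}(p_{t+1}-p_t)$. Then*
$$\Psi(p_t)-\Psi(\hat x)\le\big(1-\sqrt{\omega/\beta}\big)^t\Big(\Psi(p_0)-\Psi(\hat x)+\tfrac\omega2\|p_0-\hat x\|^2\Big).$$

### 2.2. Related ideas

Each stage of our method is an inexact step of Rockafellar's proximal method of multipliers [15]. Geometric cycles of stepsizes go back to the alternating direction method for linear systems [16]. The fact that few iterations yield a stable output is familiar in learning theory [17, 18], and Theorem 3.4 adapts that argument. Our main theorem goes in the opposite direction. The closest precedent we know is the method of Cole, Hertrich, Tao and Végh [19], which uses proximity theorems to bound the first-order complexity of linear programming.

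## 3. Proposed Algorithm and Convergence Analysis

### 3.1. Algorithm

**Definition 3.1 (Stability).** Let $K\ge1$ and $\delta\ge0$. Problem (1) is *$(K,\delta)$-stable* if, for every $u$ with $\|u\|\le L/K$ and every $v$, there are $\delta$-minimizers $x$ of $F_{u,0}$ and $x'$ of $F_{u,v}$ with
$$\|x-x'\|\le K\|v\|.$$
The *stability constant* $S(\delta)$ is the infimum of such $K$.

The property persists when $K$ or $\delta$ increases. Both points may be chosen anew for each pair $(u,v)$. Nothing is required of their dependence on $u$, which is what growth conditions control. Proposition 5.1 shows that $S(\delta)$ is finite for every $\delta>0$.

---

**Algorithm 1 (Swept smoothing with momentum).**

*Input:* integers $N,J\ge1$.

Let $s_0,\dots,s_{4J^2}$ start at $J$, descend to $-J$ in unit steps, ascend to $J$, and make this round trip $J$ times. Set
$$\mu_j=2^{s_j}/N,\qquad \gamma=\frac{2N-1}{2N+1},\qquad M=\lceil12N\ln(3N)\rceil,\qquad (x_{-1},y_{-1})=(0,0).$$
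For $j=0,\dots,4J^2$:

1. Define
$$\varphi_j(x)=f_{\mu_j}(Ax+\mu_jy_{j-1})+\frac{\|x-x_{j-1}\|^2}{4N^2\mu_j},\qquad \Pi_j(q)=\operatorname{prox}_{\mu_jh/2}\big(q-\tfrac{\mu_j}2\nabla\varphi_j(q)\big).$$
2. Set $p_0=q_0=\Pi_j(x_{j-1})$. For $t=0,\dots,M-1$, set $p_{t+1}=\Pi_j(q_t)$ and $q_{t+1}=p_{t+1}+\gamma(p_{t+1}-p_t)$.
3. Set $x_j=\Pi_j(p_M)$ and $y_j=\nabla f_{\mu_j}(Ax_j+\mu_jy_{j-1})$.

*Output:* $x=x_{4J^2-2J}$ from the last trough and $y=y_{4J^2}$ from the last crest.

---

An *iteration* is one evaluation of $\Pi_j$. It costs one proximal map each of $f$ and $h$, and one product each with $A$ and $A^\top$. The number $N$ couples momentum and smoothing: the momentum is about $1-1/N$, and $\mu$ changes by a factor of two every $\tilde{\mathcal O}(N)$ iterations.

The following estimate is proved in Section 4. We have not optimized its constants.

**Lemma 3.2 (Duality gap of swept smoothing).** *If (1) is $(K,\delta)$-stable with $0<\delta\le1/3$, and $N\ge1000K$, then*
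$$F(x)-H(y)\le 12\cdot2^{-J}+10^6J^2\delta\ln(1/\delta).$$

**Theorem 3.3 (Stability implies fast convergence).** *For $\varepsilon\in(0,1/2)$, put*
$$J=\lceil\log_2(24/\varepsilon)\rceil,\qquad\delta_\varepsilon=10^{-7}\varepsilon/J^3,\qquad S=S(\delta_\varepsilon).$$
*Run Algorithm 1 with $N=1,2,4,\dots$ until $F(x)-H(y)\le\varepsilon$. The total number of iterations is*
$$\mathcal O\big(S\log(2S)\log^2(1/\varepsilon)\big),$$
*with an absolute implied constant.*

**Proof.** Since $J\ge6$, we have $\ln(1/\delta_\varepsilon)\le5J$. If $N>1000S$, Lemma 3.2 applies with $K=N/1000$ and $\delta=\delta_\varepsilon$, and each of its two terms is at most $\varepsilon/2$. Hence the last value of $N$ is at most $2000S$. A run costs $(4J^2+1)(M+2)=\mathcal O(J^2N\log(2N))$ iterations, and these costs sum geometrically. ∎

The stopping test does not require conjugates. The proof of Lemma 3.2 shows that $H(y)$ may be replaced by the lower bound (13), which uses only values of $f$ and $h$.

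We next compare Algorithm 1 with methods tuned to the problem. A *monotone splitting scheme of length $k$* fixes an initial state $(\xi_0,\zeta_0)$, stepsizes $\tau_1\ge\dots\ge\tau_k>0$, and $\sigma_i=c/\tau_i$ with $c\in(0,1]$. Applied to $F_{u,v}$, its $i$th step takes a prescribed convex combination $(\xi,\zeta)$ of the earlier states and computes
$$\begin{aligned}z_i&=\operatorname{prox}_{\tau_ih}(\xi+\tau_iu),\\ \zeta_i&=\operatorname{prox}_{\sigma_if^*}\big(\zeta+\sigma_i[A(2z_i-\xi-\tau_iA^\top\zeta)+v]\big),\\ \xi_i&=z_i-\tau_iA^\top\zeta_i .\end{aligned}\tag{3}$$
It returns a prescribed convex combination of $z_1,\dots,z_k$.

Step (3) is the Chambolle–Pock step [20] from the point $(\xi+\tau_iA^\top\zeta,\zeta)$. The class thus includes that method with any ratio of stepsizes, as well as Douglas–Rachford splitting. Averaging, Halpern anchoring and scheduled restarts are allowed. All parameters may depend on $f$, $h$ and $A$.

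**Theorem 3.4 (No tuned monotone scheme is much faster).** *Suppose a monotone splitting scheme of length $k$ returns a $\delta$-minimizer of $F_{u,v}$ whenever $\|u\|\le L/k$ and $\|v\|\le D/k$. Then $k\ge S(\delta)$. If $\delta\le\delta_\varepsilon$, the untuned method of Theorem 3.3 therefore stops within $\mathcal O(k\log(2k)\log^2(1/\varepsilon))$ iterations.*

For bounded $S$, Theorem 3.3 gives accuracy $e^{-c\sqrt k}$ in $k$ iterations. This cannot be improved to a uniform linear rate. For $A=I$, call an algorithm a *span method* if each argument of a proximal map of $f$ or $h$, and the final output, is a linear combination of earlier proximal outputs. Coefficients and stepsizes are arbitrary and may be adaptive. Algorithm 1 is such a method.

**Theorem 3.5 (The squared logarithm is necessary).** *For every $k\ge1$ there is a $(16,0)$-stable problem with $A=I$ on which every span method with $k$ proximal evaluations returns a point with*
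$$F(x)-F^\star\ge \exp\big(-29\sqrt{k+2}\big).$$

**Remark 3.6 (Sharp problems).** Suppose $F-F^\star\ge\alpha\operatorname{dist}(\cdot,X^\star)$, where $X^\star=\arg\min F$, and let $N\ge4/\alpha$. Then the first descent converges linearly from its first stage. Indeed, let $x^\star\in X^\star$ be nearest to $x_{j-1}$. Lemma 4.1 below gives
$$F(x_j)-F^\star\le2\|v_j\|+\langle u_j,x_j-x^\star\rangle\le4\mu_j+\frac{\|x_{j-1}-x^\star\|^2}{4N^2\mu_j}.$$
By induction, $F(x_j)-F^\star\le8\mu_j$ for $0\le j\le2J$. This is the homotopy argument of [4, 5].

### 3.2. Discussion and limitations

**Relation to the coupled rule.** Our schedule differs from that of [2], and we use none of its results. The sweep visits every relevant scale, so there is no initial smoothing parameter to tune and no local phase to detect.

**Scope of the converse.** Theorem 3.4 concerns prescribed parameters. It does not cover feedback rules or Nesterov extrapolation, and $S$ is not a lower bound for all algorithms.

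**Limitations.** We assume a bounded domain and a Lipschitz $f$, and we report no experiments. We do not know whether the factor $J^3$ in $\delta_\varepsilon$ is needed. Nor do we know whether $S$ and $\log^2(1/\varepsilon)$ must appear as a product.

## 4. Technical Proofs

### 4.1. Analysis of Algorithm 1

Put $a_j=N^2\mu_j=N2^{s_j}$ and $b_j=1/\mu_j=N2^{-s_j}$. We first show that each stage solves a perturbed problem exactly.

**Lemma 4.1 (One stage).** *Let $v_j=\mu_j(y_{j-1}-y_j)$. There is $u_j\in\partial h(x_j)+A^\top y_j$ with*
$$\langle u_j,x_{j-1}-x_j\rangle\ge a_j\|u_j\|^2,\qquad\langle v_j,y_{j-1}-y_j\rangle=b_j\|v_j\|^2.\tag{4}$$
*Moreover, $y_j\in\partial f(Ax_j+v_j)$, the point $x_j$ minimizes $F_{u_j,v_j}$, and*
$$V(u_j,v)\ge V(u_j,v_j)+\langle y_j,v-v_j\rangle\quad\text{for all }v.\tag{5}$$

**Proof.** Apply Lemma 2.1 to $\varphi_j$ with $\omega=1/(2N^2\mu_j)$ and $\beta=2/\mu_j=4N^2\omega$. Put $R=\|x_{j-1}-\hat x\|$ and $\rho=\|p_M-\hat x\|$. Parts (i) and (ii), with strong convexity, give
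$$\tfrac\omega2\rho^2\le e^{-M/(2N)}\tfrac\beta2R^2 .$$
Hence $\rho\le R/(9N^2)$. Part (i) also gives $\|x_j-\hat x\|\le\rho$.

The vector $g=\beta(p_M-x_j)-\nabla\varphi_j(p_M)+\nabla\varphi_j(x_j)$ belongs to $\partial h(x_j)+\nabla\varphi_j(x_j)$. Since $\beta\,\mathrm{Id}-\nabla\varphi_j$ is $\beta$-Lipschitz,
$$\|g\|\le2\beta\rho\le\omega(R-\rho)\le\omega\|x_j-x_{j-1}\|.$$
Set $u_j=g-\omega(x_j-x_{j-1})\in\partial h(x_j)+A^\top y_j$. Squaring the last bound gives $\|u_j\|^2\le2\omega\langle u_j,x_{j-1}-x_j\rangle$. This is the first part of (4), and the second part holds by definition.

The inclusion for $y_j$ is (2). Adding the subgradient inequalities for $f$ and $h$ gives
$$F_{u_j,v}(x)\ge F_{u_j,v_j}(x_j)+\langle y_j,v-v_j\rangle\quad\text{for all }x,v,$$
which proves the remaining claims. ∎

Next we translate stability into a property of
$$G(u,v)=V(0,v)-V(u,v).$$
This function is convex in $u$. It satisfies $|G(u,v)|\le\|u\|$ and $|G(u,v)-G(u,0)|\le2L\|v\|$.

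**Lemma 4.2 (Comparison of optimal values).** *Let (1) be $(K,\delta)$-stable and let $\lambda\in[1/2,1)$. Let $T\ge1$ be an integer with $\lambda^T\le\delta$, and put $\eta=(4T+2)\delta$. Then, for all $u$ and $v$,*
$$\begin{aligned}\lambda^{-1}G(\lambda u,0)&\le G(u,v)+2K\|u\|\|v\|+\eta,\\ \lambda^{-1}G(\lambda u,v)&\le G(u,0)+2K\|u\|\|v\|+\eta .\end{aligned}\tag{6}$$

**Proof.** Convexity gives $\lambda^{-1}G(\lambda u,\cdot)\le G(u,\cdot)$. If $\|u\|>L/K$, then $2L\|v\|\le2K\|u\|\|v\|$, and (6) follows.

Now let $\|u\|\le L/K\le1$. Let $g$ and $\tilde g$ be the functions $t\mapsto G(tu,v)$ and $t\mapsto G(tu,0)$, in either order. Fix $t\in(0,1]$. Stability provides $\delta$-minimizers $x$ and $\tilde x$ of the two corresponding problems with tilt $tu$, with $\|x-\tilde x\|\le K\|v\|$. Evaluating the problems with tilt $t'u$ at these points gives
$$g(t')\ge g(t)+(t'-t)\langle u,x\rangle-\delta,\qquad\tilde g(t')\ge\tilde g(t)+(t'-t)\langle u,\tilde x\rangle-\delta .$$
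Take $t'=t/\lambda$ in the first inequality and $t'=\lambda t$ in the second. Then
$$\tilde g(t)-\tilde g(\lambda t)\le\lambda\,[g(t/\lambda)-g(t)]+(1-\lambda)tK\|u\|\|v\|+2\delta .$$
Summing over $t=\lambda,\dots,\lambda^T$ yields
$$\tilde g(\lambda)-\tilde g(\lambda^{T+1})\le\lambda[g(1)-g(\lambda^T)]+\lambda K\|u\|\|v\|+2T\delta .$$
Both $|\tilde g(\lambda^{T+1})|$ and $\lambda|g(\lambda^T)|$ are at most $\lambda\delta$. Dividing by $\lambda$ proves (6). ∎

Keep these hypotheses and put $\theta=\lambda^{-2}-1$. Define
$$\begin{aligned}P_j&=\langle u_j,x_j\rangle-G(u_j,v_j)=F_{0,v_j}(x_j)-V(0,v_j),\\ B_j&=\langle v_j,y_j\rangle-V(0,v_j)+F^\star,\\ Q_j&=B_j+G(u_j,v_j)-\lambda^{-1}G(\lambda u_j,0).\end{aligned}$$
Thus $P_j$ is the primal error in the shifted problem, and $Q_j$ is a relaxed dual error in the tilted problem. Neither definition involves $\mu_j$, which is why the smoothing parameter can move in both directions.

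**Lemma 4.3 (Increment bounds).** *We have $0\le P_j\le2\|u_j\|$, $B_j\le2\|v_j\|$, and*
$$0\le Q_j\le B_j+\theta P_j+2K\|u_j\|\|v_j\|+2\eta.\tag{7}$$
*For $j\ge1$,*
$$P_j\le P_{j-1}-a_j\|u_j\|^2+\ell_j^P,\qquad Q_j\le Q_{j-1}-b_j\|v_j\|^2+\ell_j^Q,\tag{8}$$
*where*
$$\begin{aligned}\ell_j^P&=\theta P_{j-1}+2K\|u_j\|(\|v_j\|+\|v_{j-1}\|)+3\eta,\\ \ell_j^Q&=\theta P_j+2K\|v_j\|(\|u_j\|+\|u_{j-1}\|)+3\eta .\end{aligned}$$

**Proof.** The bounds on $P_j$ and $B_j$ follow from the definitions and from $\|x_j\|,\|y_j\|,L\le1$. Convexity of $G(\cdot,0)$ and (5) give
$$Q_j\ge V(u_j,0)-V(u_j,v_j)+\langle v_j,y_j\rangle\ge0 .$$

For every $u$ and $i$, the definition of $V$ gives $P_i\ge\langle\lambda^2u,x_i\rangle-G(\lambda^2u,v_i)$. Combine this with the second inequality of (6), applied to $\lambda u$, to obtain
$$\lambda^{-1}G(\lambda u,0)\ge\langle u,x_i\rangle-(1+\theta)P_i-2K\|u\|\|v_i\|-2\eta.\tag{9}$$
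The choice $(u,i)=(u_j,j)$ proves the upper bound in (7). The choice $(u_j,j-1)$, together with the first inequality of (6), gives
$$G(u_j,v_j)\ge\langle u_j,x_{j-1}\rangle-P_{j-1}-\ell_j^P .$$
By (4), this proves the first part of (8).

For the second part, use (4), then (5) at stage $j-1$, and then (6):
$$\begin{aligned}B_j+b_j\|v_j\|^2&=\langle v_j,y_{j-1}\rangle-V(0,v_j)+F^\star\\&\le B_{j-1}+G(u_{j-1},v_{j-1})-G(u_{j-1},v_j)\\&\le Q_{j-1}+2K\|u_{j-1}\|\|v_j\|+\eta .\end{aligned}$$
Inserting this into (7) completes the proof. ∎

**Proof of Lemma 3.2.** Choose $\theta=1/(1000J)$, $\lambda=(1+\theta)^{-1/2}$ and $T=\lceil3000J\ln(1/\delta)\rceil$. Since $\ln(1/\lambda)\ge\theta/3$, we have $\lambda^T\le\delta$. Also $\eta\le13000J\delta\ln(1/\delta)$. Put
$$d_j=a_j\|u_j\|^2+b_j\|v_j\|^2,\qquad Z_j=P_j+Q_j+d_j/20 .$$
A *sweep* consists of the stages $i+1,\dots,i'$ between consecutive turning points $i$ and $i'=i+2J$.

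*Step 1: the total leakage in a sweep is small.* We have $a_jb_j=N^2$, while $a_jb_{j-1}$ and $a_{j-1}b_j$ are at least $N^2/2$. Therefore
$$2\|u_j\|\|v_j\|\le \frac{d_j}N,\qquad\|u_j\|\|v_{j-1}\|+\|u_{j-1}\|\|v_j\|\le\frac{d_j+d_{j-1}}N .$$
Since $K/N\le10^{-3}$, it follows that
$$\ell_j^P+\ell_j^Q\le\theta(P_j+P_{j-1})+0.002\,(2d_j+d_{j-1})+6\eta .$$
Let $\Lambda$ be the sum of the left side over the sweep. Summing (8) shows that $\max_{i\le j\le i'}P_j$ and $\sum_{i<j\le i'}d_j$ are each at most $Z_i+\Lambda$. Since $d_i\le20Z_i$, we get
$$\Lambda\le0.01(Z_i+\Lambda)+0.04Z_i+12J\eta,$$
and hence
$$\Lambda\le Z_i/16+13J\eta.\tag{10}$$

*Step 2: one error is small at each turning point.* We have
$$2\|u_j\|\le d_j/N+2^{-J}\ \text{ if } s_j=J,\qquad 2\|v_j\|\le d_j/N+2^{-J}\ \text{ if } s_j=-J.\tag{11}$$
Write $E_j=P_j$ at a crest and $E_j=Q_j$ at a trough. In both cases, Lemma 4.3 and (11) give
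$$E_j\le0.001P_j+0.002d_j+2\eta+2^{-J}\le Z_j/25+2\eta+2^{-J}.$$

*Step 3: each sweep contracts.* By (8), the error that is small at $i$ grows by at most $\Lambda$ during the sweep. The other error is small at $i'$. Hence
$$Z_{i'}\le E_{i'}+(E_i+\Lambda)+(Z_i+\Lambda)/20 .$$
Inserting (10) and the bound of Step 2 yields
$$Z_{i'}\le Z_i/4+19J\eta+3\cdot2^{-J}.$$
At stage $0$, (4) gives $\|u_0\|,\|v_0\|\le2^J/N$ and $d_0\le\|u_0\|+\|v_0\|$. Thus $Z_0\le5\|u_0\|+3\|v_0\|\le2^J$. At every turning point after at least $J$ sweeps, we therefore have
$$Z_j\le5\cdot2^{-J}+26J\eta.\tag{12}$$
This includes both output stages.

*Step 4: the duality gap.* At a trough, (11) gives
$$F(x_j)-F^\star\le P_j+2\|v_j\|\le Z_j+2^{-J}.$$
By Lemma 4.1, $x_j$ minimizes $h+\langle A^\top y_j-u_j,\cdot\rangle$, and $f^*(y_j)=\langle y_j,Ax_j+v_j\rangle-f(Ax_j+v_j)$. Since $\operatorname{dom}h$ lies in the unit ball,
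$$H(y_j)\ge\underline H_j:=F_{u_j,v_j}(x_j)-\langle v_j,y_j\rangle-\|u_j\|.\tag{13}$$
At a crest, (11) then gives
$$F^\star-\underline H_j=Q_j+\lambda^{-1}G(\lambda u_j,0)+\|u_j\|\le Q_j+2\|u_j\|\le Z_j+2^{-J}.$$
By (12), the gap is at most $12\cdot2^{-J}+52J\eta$, which proves the lemma. ∎

### 4.2. Proofs of the converses

**Proof of Theorem 3.4.** Define the seminorms
$$|(\xi,\zeta)|_i^2=\|\xi\|^2+\tau_i^2\big(c^{-1}\|\zeta\|^2-\|A^\top\zeta\|^2\big).$$
They dominate $\|\xi\|$ and are nonincreasing in $i$.

For fixed $(u,v)$, step (3) is nonexpansive in $|\cdot|_i$, as in [21]. To verify this, put $w=(\xi+\tau_iA^\top\zeta,\zeta)$ and $w^+=(z_i,\zeta_i)$. Then (3) implies
$$W(w-w^+)\in\begin{pmatrix}\partial h(z_i)+A^\top\zeta_i-u\\ \partial f^*(\zeta_i)-Az_i-v\end{pmatrix},\qquad W=\begin{pmatrix}I/\tau_i&-A^\top\\-A&I/\sigma_i\end{pmatrix}\succeq0 .$$
The right side of the inclusion is monotone in $w^+$, so $w\mapsto w^+$ is nonexpansive in the seminorm of $W$. Finally, $\tau_i\langle w,Ww\rangle=|(\xi,\zeta)|_i^2$.

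For a fixed input, replacing the shift $0$ by $v$ changes $\zeta_i$ by a vector $p$ with $\|p\|\le\sigma_i\|v\|$, and changes $\xi_i$ by $-\tau_iA^\top p$. This change has seminorm $\tau_i\|p\|/\sqrt c\le\|v\|$.

By induction, the $i$th states for $(u,0)$ and $(u,v)$ differ by at most $i\|v\|$ in $|\cdot|_i$. Since $z_i$ is $1$-Lipschitz in $\xi$, the outputs differ by at most $k\|v\|$. This verifies Definition 3.1 with $K=k$ when $\|v\|\le D/k$. For larger $v$, any two minimizers are within $D\le k\|v\|$. The last assertion follows from Theorem 3.3. ∎

**Proof of Theorem 3.5.** We use a Lyapunov equation whose solution is a Cauchy matrix; see [22] for the link between such matrices and alternating direction methods.

Let $r=k+2$, and work with $r\times r$ matrices in the Frobenius norm. Put
$$t_i=e^{-i/\sqrt r},\qquad\Sigma=\operatorname{diag}(t_1,\dots,t_r),\qquad L=e^{-\sqrt r},\qquad C=\frac L{4r}\mathbf 1\mathbf 1^\top .$$
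Define
$$\begin{aligned}f^*(Y)&=\tfrac12\langle Y,\Sigma^{-1}Y\rangle&&\text{for }\|Y\|\le L,\\ h(X)&=\tfrac12\langle X,X\Sigma\rangle-\langle C,X\rangle&&\text{for }\|X\|\le\tfrac12,\end{aligned}$$
with value $+\infty$ elsewhere. Then $f$ is $L$-Lipschitz and $D=1$.

*Stability.* Let $\|u\|\le L/16$. Put $X^0_{ij}=(C+u)_{ij}/(t_i+t_j)$ and $Y^0=\Sigma X^0$. Then $\|X^0\|\le1/4$ and $\|Y^0\|\le L/2$.

Let $X$ minimize $F_{u,v}$ with the ball constraint in $h$ removed, and let $Y$ be its multiplier. For some $\nu\ge0$, which vanishes unless $\|Y\|=L$, we have
$$X\Sigma+Y=C+u,\qquad Y=\Sigma(X+w),\qquad w=v-\nu Y.$$
It follows that
$$(X-X^0)_{ij}=-\frac{t_iw_{ij}}{t_i+t_j},\qquad(Y-Y^0)_{ij}=\frac{t_it_jw_{ij}}{t_i+t_j}.$$
Hence $\|X-X^0\|\le\|w\|$ and $\langle Y-Y^0,w\rangle\ge0$. If $\nu>0$, then
$$\nu L^2/2\le\nu\langle Y-Y^0,Y\rangle\le\langle Y-Y^0,v\rangle\le3L\|v\|/2 .$$
So $\|X-X^0\|\le4\|v\|$ in all cases. For $\|v\|\le1/16$, the matrix $X$ satisfies the ball constraint and thus minimizes $F_{u,v}$. For larger $v$ we have $D\le16\|v\|$. The problem is therefore $(16,0)$-stable.

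*Rank.* The proximal maps have the form
$$\operatorname{prox}_{\tau h}(Z)=(Z+\tau C)\big((1+\nu)I+\tau\Sigma\big)^{-1},\qquad\operatorname{prox}_{\tau f}(Z)=Z-\tau\Sigma(I+s\Sigma)^{-1}Z,$$
with scalars $\nu\ge0$ and $s>0$ that depend on the query.

By induction, after $i$ evaluations all columns of $C$ and of the outputs lie in
$$\{p(\Sigma)\pi_i(\Sigma)^{-1}\mathbf 1:\deg p\le i\},$$
where $\pi_i$ is a polynomial that is positive on $(0,1]$. Indeed, start with $\pi_0=1$. A call to $h$ leaves $\pi_i$ unchanged, and a call to $f$ multiplies $\pi_i(t)$ by $1+st$. The final output $X$ thus has rank at most $k+1<r$.

*Error.* The minimizer is $X^\star=\frac L{4r}\Gamma$, where $\Gamma_{ij}=1/(t_i+t_j)$ is positive definite. Cauchy's determinant formula and $\int_0^\infty\ln\coth t\,dt=\pi^2/8$ give
$$(\Gamma^{-1})_{ii}=2t_i\prod_{j\ne i}\coth^2\frac{|i-j|}{2\sqrt r}\le2e^{\pi^2\sqrt r}.$$
Hence $\sigma_{\min}(\Gamma)\ge1/\operatorname{tr}\Gamma^{-1}\ge e^{-\pi^2\sqrt r}/(2r)$. Since $F$ is $L$-strongly convex and $X$ is singular,
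$$F(X)-F^\star\ge\frac L2\sigma_{\min}(X^\star)^2\ge\frac{e^{-(3+2\pi^2)\sqrt r}}{128r^4}\ge e^{-29\sqrt r}.\qquad∎$$

## 5. Problem Classes

### 5.1. Arbitrary problems and growth conditions

**Proposition 5.1.** *For every $\delta>0$, $S(\delta)\le\max\{1,2LD/\delta\}$. If all $\delta$-minimizers of $F$ lie within distance $r>0$ of a minimizer $x^\star$, then $S(\delta)\le\max\{1,6Lr/\delta\}$.*

**Proof.** If $2L\|v\|\le\delta$, a minimizer of $F_{u,0}$ is also a $\delta$-minimizer of $F_{u,v}$. We may therefore assume $2L\|v\|>\delta$. The first claim then follows from $D\le2LD\|v\|/\delta$.

For the second claim, the admissible tilts satisfy $\|u\|\le\delta/(2r)$. Convexity gives $F(x)-F^\star\ge\delta\|x-x^\star\|/r$ whenever $\|x-x^\star\|>r$. A minimizer $x$ of $F_{u,v}$ satisfies
$$F(x)-F^\star\le2L\|v\|+\|u\|\|x-x^\star\| .$$
Hence $\|x-x^\star\|\le\max\{r,4Lr\|v\|/\delta\}$. The same argument with zero shift gives the bound $r$. The two minimizers are therefore within $6Lr\|v\|/\delta$ of each other. ∎

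This proves the first two rows of Table 1. In particular, quadratic growth at a unique minimizer gives the rate $\tilde{\mathcal O}(1/k^2)$.

Quadratic growth of $F-\langle c,\cdot\rangle$ holds for almost every $c$; compare [23]. Indeed, the conjugate of $F$ is convex and Lipschitz. By Alexandrov's theorem, it has a quadratic majorant touching it at almost every $c$, and conjugating this bound gives the growth. Up to logarithms, the rate $1/k^2$ observed in [2] is thus attained by Algorithm 1 for almost every linear cost.

### 5.2. Semialgebraic problems and semidefinite programs

**Proposition 5.2.** *Let $f$ and $h$ be semialgebraic. For almost every $c\in\mathbb R^n$, the problem with $h$ replaced by $h-\langle c,\cdot\rangle$ has $S(0)<\infty$. It is therefore solved to gap $\varepsilon$ in $\mathcal O(\log^2(1/\varepsilon))$ iterations, with a constant depending on the problem and on $c$.*

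The underlying estimate is a form of Verdier's regularity condition [24]. We give a direct proof from three standard facts [25]:

- A semialgebraic set-valued map with nonempty values has a semialgebraic selection.
- A semialgebraic function is continuously differentiable outside a closed null set.
- In a semialgebraic family of functions of one variable, each member is continuous and monotone on the intervals between a uniformly bounded number of points.

**Proof.** Let $X(u,v)=\arg\min F_{u,v}$. For $t>0$, define the semialgebraic function
$$w(u,t)=\sup\{\|x-x'\|:\ \|v\|\le t,\ x\in X(u,v),\ x'\in X(u,0)\}\le D .$$
Choose $v_t(u)$, semialgebraic in $(u,t)$, with $\|v_t(u)\|\le t$ and such that this shift realizes at least half of the supremum. Put
$$\psi_t(u)=V(u,v_t(u)),\qquad\Delta_t(u)=\psi_t(u)-V(u,0).$$
Then $|\Delta_t|\le t$. For $x\in X(u,v_t(u))$ and every $u'$,
$$\psi_t(u')\le\psi_t(u)-\langle u'-u,x\rangle+\|v_t(u')-v_t(u)\| .$$
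At points of differentiability, this gives $\|\nabla\psi_t(u)+x\|\le\|\nabla v_t(u)\|$. Likewise, $X(u,0)=\{-\nabla_uV(u,0)\}$ wherever this gradient exists. For each $t$ and almost every $u$, we thus have
$$\tfrac12w(u,t)\le\|\nabla\Delta_t(u)\|+\|\nabla v_t(u)\| .$$

The function $\Delta_t$ and the components of $v_t$ are bounded by $t$. Along any line parallel to a coordinate axis, each has a number of monotone pieces that is bounded independently of $t$ and of the line. Integrating their partial derivatives over a cube $\Omega$ therefore gives
$$\int_\Omega w(u,t)\,du\le C_\Omega\,t\qquad\text{for all }t>0 .$$

By Fatou's lemma, $\liminf_{t\downarrow0}w(u,t)/t<\infty$ for almost every $u$. This ratio is semialgebraic in $t$, so it has a limit at $0$. Hence $\kappa(u)=\sup_{t>0}w(u,t)/t$ is finite almost everywhere.

The function $\kappa$ is semialgebraic, so it is continuous on an open set of full measure. For $c$ in this set, $\kappa$ is at most some $K_0$ on a ball of radius $\rho>0$ about $c$. The tilted problem is then $(\max\{1,K_0,L/\rho\},0)$-stable. ∎

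We record three consequences.

- **Semidefinite programs.** Take $f=L\|\cdot-b\|$, and let $h$ be a linear cost on $\{X\succeq0:\operatorname{tr}X\le R\}$. This is the standard exact penalty form. The proposition applies to every fixed $A$ and $b$, for almost every cost.
- **Proximal maps of sums.** Adding $\frac12\|x\|^2$ to $h$ makes $\operatorname{prox}_F(c)$ the minimizer. For almost every $c$, it can therefore be computed to accuracy $\varepsilon$ with $\mathcal O(\log^2(1/\varepsilon))$ proximal maps of the two terms.
- **Generic data instead of a generic cost.** The dual of $\min_x f(Ax+b)+h(x)$ is $\min_y h^*(-A^\top y)+f^*(y)-\langle b,y\rangle$. After normalization it is again of the form (1). Running the method on it gives the same bound on the duality gap for almost every $b$.

### 5.3. Separable problems

Suppose $f$ and $h$ are sums of functions of one coordinate, as in $\ell_1$–$\ell_1$ regression on a box. Then $S(0)$ is bounded in terms of $A$ alone, by the classical proximity argument [26, 27], which we recall.

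Let $x$ and $x'$ minimize $F_{u,0}$ and $F_{u,v}$. The vector $(x'-x,\ A(x'-x)+v,\ v)$ lies in the subspace $\{(p,q,s):q=Ap+s\}$. By [26], it is a sum of support-minimal vectors of this subspace that agree with it in sign. Let $(p,Ap,0)$ be the sum of the terms with $s=0$. Convexity in each coordinate gives
$$F_{u,0}(x+p)+F_{u,v}(x'-p)\le F_{u,0}(x)+F_{u,v}(x'),$$
so $x'-p$ also minimizes $F_{u,v}$.

Up to scaling there are finitely many support-minimal vectors. Let $\chi$ be the largest ratio $\|p\|/\|s\|_1$ among those with $s\ne0$. The remaining terms give $\|x'-p-x\|\le\chi\|v\|_1$. Thus $S(0)\le\max\{1,\sqrt m\,\chi\}$, however flat the functions are.
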